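# Adjusted Nelson–Aalen weighting is complete for causal graphs of counting processes with bounded positive intensities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjusted Nelson–Aalen estimator recovers a counterfactual cumulative incidence by attaching a common weight to the event process and the at-risk process. We determine how far this device reaches. We consider causal graphs of baseline variables and continuous-time counting processes, with feedback, unrestricted hidden nodes, competing risks and right censoring. All conditional densities and intensities are bounded away from zero and infinity, so non-terminal events can recur. We give a graphical condition, checkable in polynomial time, that is necessary and sufficient for identifying the counterfactual cumulative incidence. When it holds, every counterfactual cause-specific hazard has an adjusted Nelson–Aalen representation with an explicit predictable weight. When it fails, the cumulative incidence is unidentified on an open dense set of models, and the law of the counterfactual history is unidentified at every model. Hence no other identification strategy works on a graph where this weighting fails. We also give influence functions when the weight is known or follows a smooth parametric model.

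## 1 Introduction

Right censoring hides part of each event history, and with competing risks the usual target is the cumulative incidence function (CIF). The CIF is a transformation of the cause-specific hazards, which can be estimated by dividing event counts by numbers at risk (Nelson, 1972; Aalen, 1978). In observational studies both counts are weighted by the inverse probability of treatment (Xie and Liu, 2005). If dropout depends on measured covariates, they are also weighted by the inverse probability of remaining uncensored (Robins and Finkelstein, 2000).

Deng and Wang (2024) studied this adjusted Nelson–Aalen estimator under an unusual pair of assumptions. Treatment is ignorable given covariates, but the potential censoring and failure times are independent without conditioning on them. This can hold even when no set of covariates makes censoring independent in the observed population (Section 5). The treatment weight then also creates a population in which censoring can be ignored. This suggests that one round of weighting can make another possible, and leads us to ask what can be reached by continuing.

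For finitely many uncensored variables in an acyclic graph, identification is well understood. The algorithm of Tian and Pearl (2002) is complete, and it fails exactly when the graph contains a structure called a hedge (Shpitser and Pearl, 2006; Huang and Valtorta, 2006). Independences that appear only after weighting were studied by Shpitser and Pearl (2008) and Richardson et al. (2023). Bhattacharya et al. (2022) turned the algorithm into nested inverse probability weights. In discrete time, Young et al. (2020) treated competing events, and Ferreira and Assaad (2025) treated summary graphs of time series.

In continuous time, dependence is described by local independence graphs, which may contain cycles (Didelez, 2008; Mogensen and Hansen, 2020), and weights are likelihood ratios (Røysland, 2011; Ryalen et al., 2019). The closest earlier work is Røysland et al. (2025). They give sufficient graphical conditions under which weighting by the observed treatment and censoring intensities identifies a causal effect. They also note that the complete theory for acyclic graphs does not transfer easily to processes with feedback and censoring.

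To our knowledge, two questions remain open. The first is which continuous-time graphs identify the counterfactual CIF, and whether a weighted Nelson–Aalen formula covers all of them. The second is what happens on the other graphs. A classical completeness proof exhibits one indistinguishable pair of models, which leaves room for identification at most data distributions, for example under a rank condition.

In this article we answer both questions for models with unrestricted hidden nodes and with densities and intensities bounded away from zero and infinity. We define a hedge for censored event histories. Without a hedge, repeated weighting yields an adjusted Nelson–Aalen formula (Theorem 1). With a hedge, every model can be perturbed so that the observed law stays exactly the same while the counterfactual law moves, and the CIF moves on an open dense set of models (Theorem 2). The second result is a graph-wide counterpart of the non-identifiability theorem of Tsiatis (1975). Its main tool is a pair of bounded martingales, one of which always ends at the value one.

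Section 2 introduces the model, the criterion and the estimator. Section 3 states completeness, and Section 4 gives the asymptotic distribution. Section 5 applies the criterion to three designs, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Estimation

### 2.1 Model and estimand

Let $[0,t^*]$ be the study period, and consider a directed graph on a finite set $V$ with three kinds of nodes.

- A *baseline* node $v$ carries a variable $X_v$ in a standard Borel space. Baseline nodes have only baseline parents and form an acyclic graph. We fix an order in which parents come first.
- A *process* node $v$ carries a counting process $N_v$. Cycles among process nodes are allowed.
- A *terminal* node $v$ carries a time $T_v\in(0,t^*]\cup\{\infty\}$ and has no children. We write $N_v(t)=I\{T_v\le t\}$. The terminal nodes are the outcomes $1,\ldots,J$ and any number of censoring nodes.

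Terminal nodes count as observed, and every other node is observed or hidden. Hidden nodes are unrestricted in the following sense. Each has a *label*, a variable in an arbitrary standard Borel space that is drawn independently at time 0 and counts as part of the node's history. A label can be a frailty, an initial state or the whole path of an external process.

For $S\subset V$, the family $\mathrm{fa}(S)$ consists of $S$ and its parents. The history of a set of nodes means the history of its non-terminal members.

**Assumption 1 (Local independence).** Given the labels and the earlier baseline variables, $X_v$ has a density $p_v$, depending only on $\mathrm{fa}(v)$, with respect to a non-degenerate probability measure $\mu_v$. The process nodes have intensities $\lambda_v(t)$ and no common jumps. Given all non-terminal nodes, the times $T_v$ are independent with hazards $\lambda_v(t)$. Every $\lambda_v$ is a predictable functional of the history of $\mathrm{fa}(v)$.

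We call $p_v$ or $\lambda_v$ the *mechanism* of $v$.

**Assumption 2 (Positivity).** All mechanisms take values in $[c,1/c]$ for some $c>0$.

A *model* is a choice of hidden state spaces, labels and mechanisms satisfying these assumptions. No Markov or smoothness condition is imposed.

Follow-up stops at $T=t^*\wedge\min_v T_v$. We observe $T$, the terminal node that caused the stop if there is one, and the observed nodes on $[0,T]$. The at-risk process is $Y(t)=I\{T\ge t\}$. Continuing the processes beyond $T$ is only a notational device.

Let $\mathcal A$ be a set of observed non-terminal nodes, the treatments. Let $D$ consist of the outcomes and all nodes with a directed path to an outcome that contains no treatment. Thus $D$ contains no treatment or censoring node, and its parents lie in $D\cup\mathcal A$.

**Assumption 3 (Causal validity).** A regime $a$ deletes the censoring nodes, replaces the mechanisms of $\mathcal A$ by specified bounded densities or intensities, and leaves the other mechanisms unchanged. The new mechanisms may vanish, and may depend on the past of the observed non-terminal nodes in $D\cup\mathcal A$.

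Examples are fixing a binary baseline treatment, preventing a treatment process, and treating at a rate that responds to risk factors in $D$. Let $\tilde T^a$ and $\tilde\Delta^a$ be the time and type of the first outcome under the regime. Put

$$
F_j^a(t)=P(\tilde T^a\le t,\tilde\Delta^a=j),\qquad \bar F^a(t)=P(\tilde T^a\ge t),\qquad d\Lambda_j^a=dF_j^a/\bar F^a .
$$

The *counterfactual history* consists of the first outcome, if any, and the observed nodes of $D$ up to $\tilde T^a\wedge t^*$. A quantity is *identified at a model* if it has the same value in all models on the graph that have the same observed law.

### 2.2 A graphical criterion

Two nodes are *linked* if their families share a hidden node. Connectedness always refers to links between members of the set in question. The connected components of $D$ are called *blocks*.

Let $R\subset S$. A node of $S$ is *anchored to $R$* if a directed path within $S$, possibly of length zero, leads from it to $R$. If $R$ contains a non-baseline node, a path ending at any terminal node of $S$ also qualifies. This clause reflects stopping: terminal events affect no mechanism, but they decide how long every process is seen.

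**Definition.** A *hedge* is a pair of nonempty connected sets $R\subset S$ such that $R\subset D$, the set $S$ contains a treatment or censoring node, and every node of $S$ is anchored to $R$.

To *reduce* a block $B$, start from $S=V$ and alternate two steps until $S$ stops changing.

1. **Prune.** Remove from $S$ the nodes not anchored to $B$.
2. **Split.** Replace $S$ by its connected component containing $B$.

**Lemma 1.** The graph has no hedge if and only if the reduction of every block $B$ ends at $S=B$.

Each reduction has at most $|V|$ rounds, so the criterion can be checked in polynomial time.

### 2.3 The weights

Let $P_0$ be the reference law under which the non-terminal nodes and labels are independent, $X_v\sim\mu_v$, and each process is Poisson with unit rate. Define

$$
L_v(t)=\begin{cases}
p_v, & v\text{ baseline},\\[2pt]
\prod_{s\le t}\lambda_v(s)^{\Delta N_v(s)}\exp\left\{\int_0^t(1-\lambda_v)\,ds\right\}, & v\text{ a process},\\[2pt]
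\exp\left\{-\int_0^t\lambda_v\,ds\right\}, & v\text{ terminal}.
\end{cases}\tag{1}
$$

Put $L_S=\prod_{v\in S}L_v$, and let $G$ be the product of these factors over $\mathcal A$, computed with the mechanisms of the regime. Let $\mathcal O$ denote the paths of the observed non-terminal nodes, and put

$$
Q_S(t)=E_0\{L_S(t)\mid\mathcal O\}.
$$

The reduction carries a weight process $W$, initially 1. Pruning leaves $W$ unchanged. A split that removes the set $K$ replaces $W$ by $W/Q_K$.

Although $Q_K$ is defined through hidden nodes, it can be computed from the currently weighted data. For an observed baseline node $v\in S$, let $\bar p_v$ be the conditional density of $X_v$, given the earlier observed baseline variables in $\mathrm{fa}(S)$, under the law $W(0)\,dP$. For any other observed $v\in S$, let $\bar\lambda_v$ be the weighted intensity defined by

$$
E\int_0^{t^*}W(t-)Y(t)f(t)\{dN_v(t)-\bar\lambda_v(t)\,dt\}=0\quad\text{for all bounded } f. \tag{2}
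$$

Here $f$ and $\bar\lambda_v$ are predictable functionals of the observed history of $\mathrm{fa}(S)$. Let $\bar L_v$ be (1) computed with $\bar p_v$ or $\bar\lambda_v$.

**Lemma 2.** Under Assumptions 1 and 2, let $(S,W)$ be any stage of the reduction of $B$. Let $t\in[0,t^*]$, with $t=0$ if $B$ has only baseline nodes. For every nonnegative function $f$ of the history of $\mathrm{fa}(S)$ up to $t$,

$$
E\{W(t)Y(t)f\}=E_0\{L_S(t)f\}. \tag{3}
$$

If $K$ is a union of connected components of $S$, then

$$
Q_K(t)=\prod_{v\in K,\ v\text{ observed}}\bar L_v(t). \tag{4}
$$

Formula (4) is a continuous-time form of the factorization of Tian and Pearl (2002). It holds even if the components influence one another through cycles. Let $W_B$ be the final weight in the reduction of $B$.

**Theorem 1.** Suppose that Assumptions 1–3 hold and the graph has no hedge. Let $B$ be the block containing outcome $j$, and put

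$$
w_j(t)=W_B(t)\,E_0\Big\{G(t)\prod_{\text{blocks }B'\ne B}Q_{B'}(t)\ \Big|\ \text{observed history of }\mathrm{fa}(B)\Big\}. \tag{5}
$$

Then $w_j$ is determined by the regime and the observed law, and

$$
\Lambda_j^a(t)=\int_0^t\frac{E\{w_j(s-)Y(s)\,dN_j(s)\}}{E\{w_j(s-)Y(s)\}}. \tag{6}
$$

All the CIFs $F_j^a$, and the law of the counterfactual history, are identified at every model.

The weight is nonnegative and predictable, so an individual has the same weight in the event count as in the risk set. Outcomes in the same block share one weight. With $n$ independent individuals and fitted weights $\widehat w_{ij}$, the adjusted Nelson–Aalen estimators are

$$
\widehat\Lambda_j^a(t)=\int_0^t\frac{\sum_i\widehat w_{ij}(s-)Y_i(s)\,dN_{ij}(s)}{\sum_i\widehat w_{ij}(s-)Y_i(s)},\qquad
\widehat F_j^a(t)=\int_0^t e^{-\sum_k\widehat\Lambda_k^a(s)}\,d\widehat\Lambda_j^a(s). \tag{7}
$$

## 3 Completeness

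We now show that a hedge defeats every identification strategy. For models with the same state spaces, measures $\mu_v$ and label laws, we use the largest uniform distance between corresponding mechanisms.

**Theorem 2.** Suppose that Assumptions 1–3 hold and the graph has a hedge. Fix a regime $a$, an outcome $j$ and a time $t\in(0,t^*]$.

(a) The law of the counterfactual history is not identified at any model.

(b) For each choice of state spaces, measures and label laws, there is an open dense set of models at which $F_j^a(t)$ is not identified.

(c) If some hedge has $R$ equal to a single outcome node, not necessarily $j$, then $F_j^a(t)$ is not identified at any model.

In each case there are models $P_\epsilon$, for all small positive and negative $\epsilon$, with exactly the observed law of the given model $P$. They add finitely many fair signs to the labels, and their mechanisms converge uniformly to those of $P$ as $\epsilon\to0$. In (b) and (c), their CIF at $t$ equals $F_j^a(t)+\epsilon\gamma$ with $\gamma\ne0$.

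Theorems 1 and 2 together give the main conclusion.

**Corollary.** Under Assumptions 1–3, for any regime, outcome $j$ and time $t\in(0,t^*]$, the following are equivalent.

1. $F_j^a(t)$ is identified at every model.
2. $F_j^a(t)$ is identified on some nonempty open set of models.
3. The graph has no hedge.
4. At every model, all cause-specific hazards have the form (6), with weights determined by the regime and the observed law.

In particular, no condition that is stable under small changes of the mechanisms can restore identification while the hidden nodes remain unrestricted.

The proof of Theorem 2 perturbs the model twice. The first perturbation acts on $R$ and survives the intervention. The second needs the cooperation of every node of $S$, so it disappears once a treatment is assigned or censoring is removed. We arrange for the two to cancel up to the end of follow-up. Passing random signs along a spanning tree comes from the static theory (Shpitser and Pearl, 2006; Evans, 2018). The new step is exact cancellation around an arbitrary model, despite feedback and stopping.

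## 4 Asymptotic properties and inference

The results in this section follow from Theorem 1 by standard arguments. Let $\mathbb P_n$ be the empirical measure, and put $dM_j^a=Y(dN_j-d\Lambda_j^a)$. The process $\int w_j(s-)\,dM_j^a(s)$ has mean zero by (6). It need not be a martingale, since the weight can carry information about individual risk. See Xu et al. (2026) for related variance issues.

### 4.1 When the weight is known

**Theorem 3.** Under the conditions of Theorem 1, use the true weights in (7). Then, uniformly in $t\in[0,t^*]$,

$$
\widehat\Lambda_j^a(t)-\Lambda_j^a(t)=\mathbb P_n\mathrm{IF}_j(t)+o_p(n^{-1/2}),\qquad
\mathrm{IF}_j(t)=\int_0^t\frac{w_j(s-)\,dM_j^a(s)}{\bar F^a(s)}.
$$

The influence function of $\widehat F_j^a(t)$ is $\int_0^t\bar F^a\,d\mathrm{IF}_j-\int_0^t\sum_k\mathrm{IF}_k\,dF_j^a$, and $\sqrt n(\widehat F_j^a-F_j^a)$ converges weakly to a centered Gaussian process.

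### 4.2 When the weight is estimated

Suppose that $w_j(t)=w_j(t;\theta_0)$ for a known nonnegative family that is twice continuously differentiable in a finite-dimensional $\theta$. Near $\theta_0$, let the supremum and total variation in $t$ of $Yw_j$, and of its first two derivatives in $\theta$, be bounded by one square-integrable variable. Let $\widehat\theta-\theta_0=\mathbb P_n\phi+o_p(n^{-1/2})$, where $\phi$ is centered and square integrable.

**Theorem 4.** Under these conditions and those of Theorem 1, the conclusions of Theorem 3 hold for $\widehat w_j=w_j(\cdot\,;\widehat\theta)$, with

$$
\mathrm{IF}_j(t)=\int_0^t\frac{w_j(s-)\,dM_j^a(s)+E\{\dot w_j(s-;\theta_0)\,dM_j^a(s)\}^{\top}\phi}{\bar F^a(s)},
$$

where the dot denotes differentiation in $\theta$.

For propensity weights $w=I\{A=a\}/e$, we have $\dot w=-w\dot e/e$. This gives the correction term studied by Deng and Wang (2024). The factor $\dot e/e^2$ in their Theorem 3 should read $\dot e/e$, because their residual already contains the weight.

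## 5 Application to three study designs

Below, $U$, $U_1$ and $U_2$ are hidden baseline nodes, $C$ is the censoring node, and an arrow into $\mathrm{Out}$ points to every outcome.

**Censoring that is independent only after weighting.** Consider

$$
\mathrm{Out}\leftarrow U_1\to X\leftarrow U_2\to C,\qquad X\to A,\qquad \mathrm{Out}\leftarrow A\to C.
$$

For instance, a referral score $X$ reflects disease burden $U_1$ and access to care $U_2$, and guides treatment. No subset of $\{A,X\}$ separates censoring from the outcomes.

The only block is $\{U_1\}\cup\mathrm{Out}$. Its reduction splits off $A$, prunes $X$, and then splits off $\{U_2,C\}$. With baseline $X$ and binary $A$, the weight is $I\{A=a\}/P(A=a\mid X)$ times a deterministic function of time, which cancels in (6). We recover the estimator of Deng and Wang (2024).

The same reduction works when $A$ and $X$ are processes with feedback $A\rightleftarrows X$. The treatment intensity is then conditioned on $X$. The censoring intensity is conditioned on treatment history alone, and is computed in the treatment-weighted population. Adding the arrows $X\to\mathrm{Out}$ creates a hedge of the kind in Theorem 2(c), and the CIF is then identified at no model.

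**Hidden confounding with a mediating process.** Let a treatment process $A$ and a mediator process $H$ satisfy

$$
A\rightleftarrows H\to\mathrm{Out},\qquad A\leftarrow U\to\mathrm{Out},
$$

and let $C$ have no parents. Treatment is confounded, but there is no hedge. For the regime that prevents treatment, (5) is, up to a deterministic factor,

$$
\prod_{s\le t}\left\{\frac{\lambda_H^0(s)}{\lambda_H(s)}\right\}^{\Delta N_H(s)}\exp\left[-\int_0^t\{\lambda_H^0(s)-\lambda_H(s)\}\,ds\right].
$$

Here $\lambda_H^0$ is the mediator intensity evaluated at an empty treatment history. This is a front-door formula (Pearl, 1995) that allows the mediator to feed back into treatment.

**A risk factor that shares a cause with dropout.** Consider $C\leftarrow U\to H\to\mathrm{Out}$, with a randomized treatment. If $H$ is a baseline variable, there is no hedge. If $H$ is a process, then $R=\{U,H\}$ and $S=\{U,H,C\}$ form a hedge. The CIF is then unidentified on an open dense set, although every parent of the outcomes is measured throughout follow-up.

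## 6 Discussion

Within the models considered here, the adjusted Nelson–Aalen form loses no identifying power. The graph decides which mechanisms to weight by, in which order, and given which histories. We close with four limitations.

First, Assumption 2 requires non-terminal events to be recurrent. The proof of Theorem 1 also covers events that occur at most once, after stopping their reference processes at the first jump. Theorem 2 does not extend in general. Take processes $H_1\to H_2\to C$, with hidden baseline nodes $U_1\to\{H_1,\mathrm{Out}\}$ and $U_2\to\{H_1,H_2,C\}$. This graph has a hedge. Suppose that $H_2$ occurs at most once, and condition on its occurrence before time $\delta$. It is then preceded by an event of $H_1$ with probability $O(\delta)$. So the conditional joint law of the outcomes and censoring is within $O(\delta)$ in total variation of a product law with the correct outcome margin. Letting $\delta\to0$ identifies the CIF. We have no complete criterion for such irreversible events.

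Second, restrictions on hidden nodes or on functional forms, such as a bounded number of frailty classes or proportional hazards, may give further identification. Theorem 2 does not address such submodels.

Third, the weighted intensities are functions of entire histories and generally need modelling (Robins and Ritov, 1997). We make no efficiency claim for (7), and we have not studied it numerically.

Fourth, all observation stops at the same time in our model. Designs in which a registry continues to record deaths after dropout require a separate criterion.

## Supplementary Material

## A Proofs of theoretical results

We use Jacod's formula (Jacod, 1975; Andersen et al., 1993, Section II.7). Replace bounded intensities $\lambda_v$ by intensities $\lambda_v'$ with bounded ratios $\lambda_v'/\lambda_v$. This defines a new law. Its likelihood ratio on the history up to a bounded stopping time $\tau$ is the initial likelihood ratio multiplied by

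$$
\prod_v\Big[\prod_{s\le\tau}\{\lambda_v'(s)/\lambda_v(s)\}^{\Delta N_v(s)}\Big]\exp\Big\{-\int_0^\tau(\lambda_v'-\lambda_v)\,ds\Big\}.
$$

Let $K$ be a set of non-terminal nodes. With the entire paths of the other nodes held fixed, $L_K$ is such a likelihood ratio process. In particular it is a martingale, and

$$
E_0\{L_K(t)\mid\text{nodes outside }K\}=1. \tag{S1}
$$

We also use an immediate consequence of the definition of links:

> (S2) If no node of $K$ is linked to a node of $K'$, then the histories of $\mathrm{fa}(K)$ and $\mathrm{fa}(K')$ are conditionally independent given $\mathcal O$ under $P_0$.

### A.1 Lemma 1 (Reduction)

Suppose that the reduction of $B$ ends at $S\ne B$. Then $S$ is connected, and all its nodes are anchored to $B$. Since $B$ is a connected component of $D$, some node of $S$ lies outside $D$. Its anchoring path ends at a censoring node or in $D$. In the second case, the node just before the path first enters $D$ is a parent of $D$ lying outside $D$, hence a treatment. So $(B,S)$ is a hedge.

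Conversely, let $(R,S_0)$ be a hedge and let $B$ be the block containing $R$. The set $S_0\cup B$ is connected, and its nodes are anchored to $B$ within it. It therefore survives every step of the reduction. It differs from $B$ because it contains a treatment or censoring node. ∎

### A.2 Lemma 2 (Weighted factorization)

*Proof of (3).* For $S=V$ and $W=1$, this is Jacod's formula combined with the conditional survival probabilities of the terminal nodes. We proceed by induction.

Suppose that pruning replaces $S$ by $S'$. A parent in $S$ of an anchored node is anchored, so $S\setminus S'$ does not meet $\mathrm{fa}(S')$. Terminal nodes are pruned only when $B$ has only baseline nodes. In that case $t=0$ and their factors equal one. Hence (S1) integrates $L_{S\setminus S'}$ out of (3).

Suppose that a split replaces $S$ by $S'=S\setminus K$. The variable $Q_K(t)$ is a positive function of the observed history of $\mathrm{fa}(K)$ up to $t$. For $f$ depending on $\mathrm{fa}(S')$, the induction hypothesis and (S2) give

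$$
E\{WYf/Q_K\}=E_0\{L_{S'}L_Kf/Q_K\}=E_0\{L_{S'}f\}.
$$

*Proof of (4) at time 0.* For a baseline node $v$, let $S_v$ be the baseline nodes of $S$ up to and including $v$, and $S_{v-}$ those strictly before $v$. Define $K_v$ and $K_{v-}$ in the same way.

By (3) and (S1), $Q_{S_v}$ is the weighted joint density of the observed baseline variables of $\mathrm{fa}(S)$ up to $v$. For observed $v\in K$, (S2) therefore gives

$$
\bar p_v=Q_{S_v}/Q_{S_{v-}}=Q_{K_v}/Q_{K_{v-}}.
$$

For hidden $v\in K$, integrating over $X_v$ shows that the last ratio equals one. The product of these ratios over the baseline nodes of $K$ telescopes to $Q_K(0)$.

*Proof of (4) at later times.* In (2), replace $dN_v$ by its compensator and apply (3) to $f(t)\lambda_v(t)$. For observed non-baseline $v\in K$, this shows that

$$
\bar\lambda_v(t)=\frac{E_0\{L_S(t-)\lambda_v(t)\mid\mathcal O\}}{Q_S(t-)}
=\frac{E_0\{L_K(t-)\lambda_v(t)\mid\mathcal O\}}{Q_K(t-)}, \tag{S3}
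$$

where the second equality uses (S2).

Divide $K$ into its hidden part $K_h$ and observed part $K_o$, and fix the observed paths. By (S1), $L_{K_h}(t^*)$ defines a law $P'$ for the hidden nodes. The martingale property gives $Q_K(t)=E'L_{K_o}(t)$. It also shows that the last numerator in (S3) equals $E'\{L_{K_o}(t-)\lambda_v(t)\}$. Distinct processes have no common jumps, so

$$
dL_{K_o}(t)=L_{K_o}(t-)\Big[\sum_{v\in K_o\text{ process}}\{\lambda_v(t)-1\}\{dN_v(t)-dt\}-\sum_{v\in K_o\text{ terminal}}\lambda_v(t)\,dt\Big].
$$

The integrators are fixed under $P'$. By Fubini's theorem, $Q_K$ solves the same linear equation with $\bar\lambda_v$ in place of $\lambda_v$. Its unique solution with initial value $Q_K(0)$ is (4). ∎

Both $\bar p_v$ and $\bar\lambda_v$ are weighted averages of mechanisms, so they lie in $[c,1/c]$. Consequently the supremum and total variation of each $W$, $Q_K$ and $w_j$ are at most $\kappa^{1+N}$. Here $\kappa$ is a constant and $N$ is the total number of process jumps on $[0,t^*]$. Since $N$ is stochastically dominated by a Poisson variable, this bound has moments of all orders.

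### A.3 Theorem 1 (Identification)

Since $Q_S>0$, equations (2) and (3) determine $\bar\lambda_v$ almost everywhere with respect to $dt\times P_0$. Two predictable versions then also agree at the jump times, almost surely. By induction using (4), every weight in the reduction is determined by the observed law. By Lemma 1, the reduction of each block $B'$ ends at $B'$, so (4) determines $Q_{B'}$ too. Thus $w_j$ is determined.

Under the regime, the remaining nodes outside $D\cup\mathcal A$ are non-terminal and are not arguments of $GL_D$. Integrating them out by (S1) gives

$$
\bar F^a(t)=E_0\{G(t)L_D(t)\},\qquad dF_j^a(t)=E_0\{G(t)L_D(t)\lambda_j(t)\}\,dt.
$$

Let $f$ be 1 or $\lambda_j(t)$. Then

$$
E\{w_j(t)Y(t)f\}=E_0\Big\{L_B(t)\,f\,G(t)\prod_{B'\ne B}Q_{B'}(t)\Big\}=E_0\{G(t)L_D(t)f\}.
$$

The first equality uses (3) and the fact that $L_Bf$ depends only on $\mathrm{fa}(B)$, which is independent of the other nodes under $P_0$. The second uses (S2). At each fixed time, $w_j(t)=w_j(t-)$ almost surely. So the denominator in (6) is $\bar F^a(s)$, and the numerator is $dF_j^a(s)$. This proves (6), and the hazards determine the CIFs.

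The same calculation gives the counterfactual density of the observed history of $D\cup\mathcal A$. It is $G\prod_{B'}Q_{B'}$ jointly with survival to $t$, the product running over all blocks. Jointly with outcome $j$ in $dt$, it is this expression times $\bar\lambda_j(t)\,dt$, with $\bar\lambda_j$ taken from the final stage for $B$. These identified functions determine the law of the counterfactual history. ∎

### A.4 Theorem 2 (Completeness)

Fix a model $P$. For a non-baseline node $v$, let $M_v=N_v-\int\lambda_v\,ds$, stopped at $T_v$ if $v$ is terminal. An *innovation of $v$* is defined as follows.

- For a baseline node, it is a bounded function $Z$ of $\mathrm{fa}(v)$ with $\int Zp_v\,d\mu_v=0$. We regard it as constant in time.
- For any other node, it is a bounded process $Z(s)=\int_0^s f\,dM_v$, where $f$ is a bounded predictable functional of the history of $\mathrm{fa}(v)$.

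If $Z$ and $f$ are uniformly small, we can *tilt $v$ by $Z$*. This means replacing its mechanism by

$$
p_v(1+Z)\qquad\text{or}\qquad\lambda_v(s)\Big\{1+\frac{f(s)}{1+Z(s-)}\Big\}.
$$

For a terminal node still at risk, $Z(s-)=-\int_0^sf\lambda_v$ depends only on its parents. Hence the new mechanism always satisfies Assumptions 1 and 2. Its factor in Jacod's formula is $1+Z$, because both solve $d\ell=\ell(s-)f(s)\{1+Z(s-)\}^{-1}dM_v$ with initial value one.

**Step 1. Perturbations that require a whole connected set.**

**Lemma S1.** Let $S_1,\ldots,S_m$ be connected sets with a common node, and let $Z_{v,k}$ be an innovation of $v$ for each $v\in S_k$. For all small $\epsilon$ there is a model $P_\epsilon$, with finitely many fair signs added to its labels, whose mechanisms converge uniformly to those of $P$ as $\epsilon\to0$. After averaging over the signs, its likelihood ratio to $P$ on the complete history up to $T$ is

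$$
1+\epsilon\sum_{k}\prod_{v\in S_k}Z_{v,k}(T).
$$

The likelihood ratio of the counterfactual laws is the same expression with $t^*$ in place of $T$, summed only over those $S_k$ that contain no treatment or censoring node.

*Proof.* Choose a spanning tree of links for each $S_k$. For every edge of every tree, add an independent fair sign to the label of a hidden node shared by the two families. Let $\xi_{v,k}$ be the product of the signs on the edges of tree $k$ at $v$. The mechanism of $v$ may depend on it.

For $K\subset S_k$, the mean of $\prod_{v\in K}\xi_{v,k}$ is one if $K$ is empty or equal to $S_k$. Otherwise some edge has exactly one end in $K$, and the mean is zero.

Choose numbers $\epsilon_{v,k}$ of absolute value $|\epsilon|^{1/|S_k|}$ with $\prod_{v\in S_k}\epsilon_{v,k}=\epsilon$. Tilt each $v$ by $\sum_{k:v\in S_k}\epsilon_{v,k}\xi_{v,k}Z_{v,k}$. Given the signs, the likelihood ratio is

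$$
\prod_v\Big\{1+\sum_{k:v\in S_k}\epsilon_{v,k}\xi_{v,k}Z_{v,k}\Big\}.
$$

Expand this product. A term survives averaging only if, for each $k$, either all or none of the nodes of $S_k$ contribute their $k$th summand. The common node contributes only one summand, so at most one $k$ appears. This gives the first formula.

Under the regime, the factors of the treatment and censoring nodes are absent from the product. A set containing such a node can then never be completed. ∎

**Step 2. Two innovations, one of which equals one.** For a non-terminal node $v$ we construct a bit $b_v$, determined by $v$ alone, and innovations $Z_v^0,Z_v^1$ such that

$$
Z_v^{b_v}=1. \tag{S4}
$$

For a baseline node, fix a set $E_v$ with $0<\mu_v(E_v)<1$. Put $b_v=I\{X_v\in E_v\}$ and $m_v=\int_{E_v}p_v\,d\mu_v$, and let

$$
Z_v^1=\frac{b_v-m_v}{1-m_v},\qquad Z_v^0=\frac{m_v-b_v}{m_v}.
$$

For a process node, choose a time window $(r,r']$. Let $b_v$ indicate a jump in the window. Let $\tau$ be the first such jump, or $r'$ if there is none. The innovations vanish up to $r$, and for $s>r$,

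$$
Z_v^1(s)=\int_r^{s\wedge\tau}\exp\Big\{\int_r^u\lambda_v\Big\}\,dM_v(u),\qquad
Z_v^0(s)=-\frac1{r'-r}\int_r^{s\wedge\tau}\frac{dM_v(u)}{\lambda_v(u)}.
$$

If $b_v=1$ and $h=\int_r^\tau\lambda_v$, the final value of $Z_v^1$ is $e^h-(e^h-1)=1$. If $b_v=0$, the final value of $Z_v^0$ is $(r'-r)/(r'-r)=1$. Thus (S4) holds from time $r'$ onward, whatever the parents do during the window. All these innovations are bounded by Assumption 2.

For a terminal node we use only $Z_v^0$, defined by the same formula. It ends at one if $T_v>r'$.

**Step 3. Exact cancellation.** Let $(R,S)$ be a hedge. For $v\in R$, let $Z_v$ be any innovation, subject to vanishing on $[0,t/2]$ when $v$ is not a baseline node. We claim that there are models $P_\epsilon$ with the observed law of $P$ and with counterfactual likelihood ratio

$$
1+\epsilon\prod_{v\in R}Z_v(t^*). \tag{S5}
$$

Let $\mathcal U$ be the set of non-terminal nodes of $S\setminus R$. For $u\in\mathcal U$, let $\pi(u)\in S$ be the next node on a shortest anchoring path. The map $\pi$ has no cycles. We can therefore give the non-baseline nodes of $S\setminus R$ windows in $(0,t/2)$ so that the window of $u$ precedes that of $\pi(u)$ whenever both have one.

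For $\sigma\in\{0,1\}^{\mathcal U}$ and $v\in S$, define

$$
Z_{v,\sigma}=\prod_{u\in\mathcal U:\,\pi(u)=v}I\{b_u=\sigma_u\}\times
\begin{cases}
Z_v^{\sigma_v}, & v\in\mathcal U,\\
Z_v^0, & v\in S\setminus R\text{ terminal},\\
Z_v, & v\in R.
\end{cases}
$$

Each indicator concerns a parent of $v$ and is known before the innovation of $v$ starts. If $v$ is a baseline node, so are these parents. Hence $Z_{v,\sigma}$ is an innovation of $v$. We now check that

$$
\sum_\sigma\prod_{v\in S}Z_{v,\sigma}(T)=\prod_{v\in R}Z_v(T). \tag{S6}
$$

- If $R$ has only baseline nodes, so does $S$. Only $\sigma=(b_u)_{u\in\mathcal U}$ contributes, and (S4) gives (S6).
- If $R$ has a non-baseline node and $T\le t/2$, that node's innovation is zero. Both sides vanish.
- If $T>t/2$, all windows in $S\setminus R$ have closed without a terminal event. Again only $\sigma=(b_u)_{u\in\mathcal U}$ contributes, and every factor outside $R$ equals one by Step 2.

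Apply Lemma S1 to the set $R$ with innovations $Z_v$, together with one copy of $S$ for each $\sigma$. In each copy use the innovations $Z_{v,\sigma}$, with the sign of one of them reversed. By (S6), the likelihood ratio up to $T$ is identically one. Every copy of $S$ contains a treatment or censoring node and $R$ contains none, which gives (S5).

It remains to choose the $Z_v$. For each non-terminal $u\in D$, let $d(u)$ be the next node on a shortest directed path within $D$ to an outcome. Give the non-baseline nodes $v\in D$ disjoint windows $I_v\subset(t/2,t)$, with $I_u$ before $I_{d(u)}$. Write $E^a$ for expectation under the regime. From now on, innovations are evaluated at $t^*$.

**Step 4. Proof of (a).** By the proof of Lemma 1, we may take $R$ to be a block. If $u\in R$ is hidden, then $d(u)$ is linked to $u$ and so belongs to $R$. For $v\in R$, construct $b_v$ and $Z_v^0$ as in Step 2 using the windows $I_v$, and put

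$$
Z_v=Z_v^0\prod_{u\in R\text{ hidden}:\,d(u)=v}I\{b_u=0\}.
$$

Let $\mathcal E$ be the event that $\tilde T^a>t$ and $b_v=0$ for all observed non-terminal $v\in R$. It is an event of the counterfactual history. On $\mathcal E$, the product $\prod_{v\in R}Z_v$ is the indicator that $b_u=0$ for all hidden $u\in R$. By Assumption 2, this event and $\mathcal E$ occur together with positive probability. So (S5) changes the probability of $\mathcal E$ whenever $\epsilon\ne0$.

**Step 5. Proof of (c).** Put $\chi=I\{\tilde T^a\le t,\tilde\Delta^a=j\}$. By (S5), the CIF changes by $\epsilon\gamma$, where

$$
\gamma=E^a\Big\{\chi\prod_{v\in R}Z_v\Big\}.
$$

For non-baseline $v\in D$, let $\eta_v$ be the increment of $M_v$ over $I_v$, stopped at the first jump in $I_v$. For baseline $v\in D$, let $\eta_v=I\{X_v\in E_v\}-m_v$. These are innovations.

Condition on all non-terminal paths. Let $\rho(s)$ be the conditional probability that the first outcome is of type $j$ and occurs by $t$, given survival to $s$. Assumption 2 gives $0<\rho(s)<1$ for $s<t$. If outcome $l$ occurs first at time $s$, the conditional expectation of $\chi$ jumps by $I\{l=j\}-\rho(s)$. Taking the covariation of this martingale with $M_l$ yields

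$$
E^a(\chi\eta_l)=E^a\int_{I_l}I\{\tilde T^a\ge s\}\,\lambda_l(s)\,[I\{l=j\}-\rho(s)]\,ds. \tag{S7}
$$

At every model this is positive for $l=j$ and negative for $l\ne j$. If $R=\{l\}$, the choice $Z_l=\eta_l$ proves (c).

**Step 6. Proof of (b).** Call the model with all mechanisms equal to one the *null model*. Let $\zeta_v$ be $\eta_v$ computed with the null mechanism. It is a bounded function of node $v$ alone. Let $R^+$ be the smallest set that contains $R$ and is closed under $d$. In any model, define the innovations

$$
Z_v=\eta_v\prod_{u\in R^+:\,d(u)=v}\zeta_u,\qquad v\in R^+.
$$

Using those with $v\in R$ makes $\gamma=\gamma(P)$ a function of the model. We first show that it is not identically zero.

In the null model, the nodes of $D$ ignore their parents, so they are independent under every regime. Tilt each $v\in R^+\setminus R$ by $\delta Z_v$. The resulting value of $\gamma$ is a polynomial in $\delta$. Its coefficient of $\delta^{|R^+\setminus R|}$ is the null expectation

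$$
E^a\Big\{\chi\prod_{v\in R^+}Z_v\Big\}
=\prod_{u\in R^+\text{ non-terminal}}E^a(\zeta_u^2)\ \times\ E^a\Big\{\chi\prod_{l\in R^+\text{ outcome}}\zeta_l\Big\}.
$$

The first product is positive. For the second factor, note that $R^+$ contains an outcome, and let $l^*$ be the one with the latest window. If some outcome occurs before $I_{l^*}$, then $\chi$ and the other $\zeta_l$ are determined when that window opens, while $\zeta_{l^*}$ has conditional mean zero. Otherwise $\zeta_l=-|I_l|$ for every other outcome $l\in R^+$. The second factor therefore equals $E^a(\chi\zeta_{l^*})\prod_{l\ne l^*}(-|I_l|)$, which is nonzero by (S7). Hence some small $\delta$ gives a model $P^\circ$ with $\gamma(P^\circ)\ne0$.

Finally, write $\gamma(P)$ as an expectation under the null counterfactual law, using Jacod's formula. For uniformly bounded mechanisms, the integrand is at most $\kappa^{1+N}$, with $N$ the total number of jumps. By dominated convergence $\gamma$ is continuous, so $\{\gamma\ne0\}$ is open.

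Given any $P$, let $P^z$ have as its mechanisms $(1-z)$ times those of $P$ plus $z$ times those of $P^\circ$. The integrand is an entire function of $z$, with a bound of the same form on compact sets. Thus $\gamma(P^z)$ extends to an entire function that is nonzero at $z=1$. Its zeros are isolated, so $\gamma(P^z)\ne0$ for all small $z>0$. This proves density and completes the proof of Theorem 2. ∎

For the Corollary, Theorem 1 gives $3\Rightarrow4$, the implications $4\Rightarrow1\Rightarrow2$ are immediate, and Theorem 2(b) gives $2\Rightarrow3$.

### A.5 Theorems 3 and 4 (Influence functions)

Put $\psi_1(t;\theta)=\int_0^tw_j(s-;\theta)Y(s)\,dN_j(s)$ and $\psi_2(t;\theta)=w_j(t-;\theta)Y(t)$. At $\theta_0$, these processes and their derivatives in $\theta$ are differences of monotone processes with square-integrable envelopes. For known weights, the required bound was given at the end of Section A.2. Such classes, indexed by $t$, have polynomial $L_2$ bracketing numbers and are Donsker (van der Vaart and Wellner, 1996, Section 2.5).

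A Taylor expansion now gives, uniformly in $t$ and for $k=1,2$,

$$
\mathbb P_n\psi_k(t;\widehat\theta)=\mathbb P_n\psi_k(t;\theta_0)+E\{\dot\psi_k(t;\theta_0)\}^\top\mathbb P_n\phi+o_p(n^{-1/2}).
$$

The middle term is absent for known weights. By Section A.3, the means of $\psi_1$ and $\psi_2$ are $F_j^a$ and $\bar F^a$, and $\bar F^a$ is bounded away from zero.

The map $(f,g)\mapsto\int_0^{\cdot}f\,dg$ is Hadamard differentiable at functions of bounded variation when the integrators have uniformly bounded variation (van der Vaart and Wellner, 1996, Lemma 3.9.17). Here the integrators are monotone, and bounded with probability tending to one. The derivative of $(\Psi_1,\Psi_2)\mapsto\int d\Psi_1/\Psi_2$ in the direction $(h_1,h_2)$ is

$$
\int_0^{\cdot}\frac{dh_1-h_2\,d\Lambda_j^a}{\bar F^a}.
$$

Substituting the expansion above gives $\mathrm{IF}_j$. A second application of the functional delta method, to the second formula in (7), gives the influence function and weak convergence of $\widehat F_j^a$. ∎

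## References

Aalen, O. (1978). Nonparametric inference for a family of counting processes. *Annals of Statistics* 6, 701–726.

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Bhattacharya, R., Nabi, R. and Shpitser, I. (2022). Semiparametric inference for causal effects in graphical models with hidden variables. *Journal of Machine Learning Research* 23(295).

Deng, Y. and Wang, R. (2024). Adjusted Nelson–Aalen estimators by inverse treatment probability weighting with an estimated propensity score. arXiv:2410.00338.

Didelez, V. (2008). Graphical models for marked point processes based on local independence. *Journal of the Royal Statistical Society B* 70, 245–264.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics* 46, 2623–2656.

Ferreira, S. and Assaad, C. K. (2025). Identifying macro conditional independencies and macro total effects in summary causal graphs with latent confounding. *Proceedings of AAAI*.

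Huang, Y. and Valtorta, M. (2006). Pearl's calculus of intervention is complete. *Proceedings of UAI*.

Jacod, J. (1975). Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 31, 235–253.

Mogensen, S. W. and Hansen, N. R. (2020). Markov equivalence of marginalized local independence graphs. *Annals of Statistics* 48, 539–559.

Nelson, W. (1972). Theory and applications of hazard plotting for censored failure data. *Technometrics* 14, 945–966.

Pearl, J. (1995). Causal diagrams for empirical research. *Biometrika* 82, 669–688.

Richardson, T. S., Evans, R. J., Robins, J. M. and Shpitser, I. (2023). Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics* 51, 334–361.

Robins, J. M. and Finkelstein, D. M. (2000). Correcting for noncompliance and dependent censoring in an AIDS clinical trial with inverse probability of censoring weighted (IPCW) log-rank tests. *Biometrics* 56, 779–788.

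Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

Røysland, K. (2011). A martingale approach to continuous-time marginal structural models. *Bernoulli* 17, 895–915.

Røysland, K., Ryalen, P., Nygård, M. and Didelez, V. (2025). Graphical criteria for the identification of marginal causal effects in continuous-time survival and event-history analyses. *Journal of the Royal Statistical Society B* 87. arXiv:2202.02311.

Ryalen, P. C., Stensrud, M. J. and Røysland, K. (2019). The additive hazard estimator is consistent for continuous-time marginal structural models. *Lifetime Data Analysis* 25, 611–638.

Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *Proceedings of AAAI*.

Shpitser, I. and Pearl, J. (2008). Dormant independence. *Proceedings of AAAI*.

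Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. *Proceedings of AAAI*.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proceedings of the National Academy of Sciences* 72, 20–22.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Xie, J. and Liu, C. (2005). Adjusted Kaplan–Meier estimator and log-rank test with inverse probability of treatment weighting for survival data. *Statistics in Medicine* 24, 3089–3110.

Xu, W., Zhang, Y., Gerhard, T. and Tan, Z. (2026). Re-examining and calibrating weighted survival analysis for causal inference. arXiv:2605.15702.

Young, J. G., Stensrud, M. J., Tchetgen Tchetgen, E. J. and Hernán, M. A. (2020). A causal framework for classical statistical estimands in failure-time settings with competing events. *Statistics in Medicine* 39, 1199–1236.
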